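# A phase transition for plug-in local bandwidth selectors with one round of pilot estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plug-in rule computes $k$ linear pilot statistics at a point and uses them to choose the linear smoother applied there. The pilots are specified before the data are seen, but may vary with the point. We ask how large $k$ must be for such a rule to attain the minimax rate. The setting is periodic white noise of level $\sigma$, with $L_r$ loss over a known Besov-type class of smoothness $s$ in $L_p$, where $p\ge1$, $s\ge 1/p$ and $p<r<(2s+1)p$. The answer changes at $r=p\sqrt{2s+1}$. Below this value exactly $\lceil r-p\rceil$ pilots are needed, at it the number is asymptotic to $\log^*(1/\sigma)$, and above it the number is of order $\log\log(1/\sigma)$. Under squared loss, one pilot therefore makes a kernel estimate rate optimal for curves whose derivative has bounded variation. For curves of bounded variation the best squared risk with $k$ pilots is $\sigma^{(4^{k+1}-2)/(3\cdot4^k-1)}$, up to a logarithmic factor. If the pilots use the same deterministic kernels at all points, no bounded number suffices anywhere in our range.

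*AMS subject classification:* Primary 62G08; secondary 62C20.
*Key words and phrases:* Besov classes, local bandwidth, minimax rates, pilot estimates, plug-in rules, spatial adaptation, white noise model.
*Short title:* Number of pilot estimates.

## 1 Introduction

When the smoothness of a curve changes from place to place, the bandwidth of a kernel estimate should change with it. The classical way to arrange this is to plug in (Müller and Stadtmüller, 1987; Hall, 1993). At each point $x$,

- a few linear statistics, the pilot estimates, are computed;
- their values determine the linear smoother that is used at $x$.

Gijbels and Mammen (1998) asked whether this scheme reaches optimal global rates for spatially inhomogeneous curves. Their test case was the first of the classes

$$\mathcal M^{\rm TV}=\{m: TV(m')\le c\},\qquad \mathcal M^{\rm BV}=\{m:TV(m)\le c\}. \tag{1.1}$$

They proved that the usual rule, based on one kernel estimate of $m''(x)$, misses the optimal rate there.

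Several other methods do attain it, among them wavelet shrinkage (Donoho and Johnstone, 1998) and locally adaptive splines (Mammen and van de Geer, 1997). Closest to our subject are the bandwidth selectors of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997), which compare on the order of $\log(1/\sigma)$ linear estimates at each point. These results do not say whether the failure of plugging in is due to the particular formula, to the particular pilot, or to the scheme itself.

We settle this by optimizing over all pilots and all final smoothers. Three obstacles arise.

(i) A feature of the curve may be invisible to the pilots on a whole interval. The two opposite breaks considered by Gijbels and Mammen are the prototype.

(ii) If the pilots vary quickly with $x$, a feature cannot hide on an interval. But a feature of height $D$ can still escape $k$ pilots at a fraction $D^{-k}$ of the points. It then causes a loss $D^{r-k}$ and uses up $D^p$ of the smoothness budget.

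(iii) A large pilot value does not reveal the width of the feature that produced it. A broad feature may therefore mask a narrow one.

Obstacle (i) defeats every bounded number of ordinary kernel pilots (Theorem 1). It can be removed by letting the pilot kernel vary with $x$. Obstacles (ii) and (iii) cannot be removed, and together they determine the answer. For smoothness $s\ge1/p$ in $L_p$ and loss in $L_r$, Theorems 2 and 3 give the following.

| Range of $r$ | Pilots needed for the minimax rate |
|---|---|
| $p<r<p\sqrt{2s+1}$ | exactly $\lceil r-p\rceil$ |
| $r=p\sqrt{2s+1}$ | $(1+o(1))\log^*(1/\sigma)$ |
| $p\sqrt{2s+1}<r<(2s+1)p$ | of order $\log\log(1/\sigma)$ |

Here $\log^*y$ is the number of logarithms needed to bring $y$ below $1$. Two boundaries are classical: linear estimates are rate optimal up to $r=p$, and the minimax rate changes form at $r=(2s+1)p$ (Nemirovski, 1985; Donoho et al., 1995). The new boundary is their geometric mean. Under squared loss it separates the two classes in (1.1). In the third range, when $r\le p+1$, we also find the exact exponent of the best rate for each fixed number of pilots (Theorem 4).

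Our procedures use $s,p,r$ and $\sigma$. Our lower bounds concern one round of pilots. They do not cover iterations in which the pilots themselves depend on the data, as in Brockmann, Gasser and Herrmann (1993).

Some ideas are borrowed. Conditioning on the pilot comes from Gijbels and Mammen. Refining the bandwidth down to the finest scale at which a test rejects is Lepski's principle. Measuring a vector by a random linear combination of its entries is the idea behind sketches (Alon, Matias and Szegedy, 1999). Doubly exponential grids of window lengths were used in online learning by Lu and Hazan (2022).

Section 2 describes the model and the estimates. Fixed pilot kernels are treated in Section 3 and varying ones in Section 4. All proofs are in Section 5.

## 2 Preliminaries

On the circle $\mathbb R/\mathbb Z$ we observe

$$dY(t)=m(t)\,dt+\sigma\,dW(t),$$

and we let $\sigma\to0$. The following assumption is in force throughout.

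> **(A)** $1\le p<\infty$, $s\ge1/p$ and $p<r<(2s+1)p$. The class $\mathcal M$ contains a centred ball of $B^s_{p,1}$ and is bounded in the seminorm of $B^s_{p,\infty}$.

This covers Besov and Sobolev balls, $\mathcal M^{\rm TV}$ ($s=2$, $p=1$) and $\mathcal M^{\rm BV}$ ($s=p=1$). The risk of an estimate is $\sup_{m\in\mathcal M}E\|\hat m-m\|_r^r$. Let $g$ be the power of two with $g\le\sigma^{2/(2s+1)}<2g$, and put

$$\nu=\sigma g^{-1/2}\asymp g^s,\qquad h_j=2^{-j}g,\qquad \tau_j=2^{j/2}\qquad(j\ge0).$$

It is classical that the minimax risk is of order $\nu^r$. We call the numbers $\tau_j$ *scales*.

Write $\hat m_h(x)=\int K_h(x-t)\,dY(t)$, where $K_h=h^{-1}K(\cdot/h)$, and $m_h=E\hat m_h$. Put $s'=s-1/p+1/r$. In the upper bounds $K$ is any kernel with the following property.

> **(K)** $K$ is bounded, vanishes outside $[-1,1]$ and has integral one. Uniformly over $\mathcal M$, $\|m_h-m\|_p\le Ch^s$ and $\|m_h-m\|_r\le Ch^{s'}$.

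By the embedding $B^s_{p,\infty}\subset B^{s'}_{r,\infty}$, the two bounds hold if the moments of $K$ of orders $1,\dots,\lfloor s\rfloor$ vanish. For the classes (1.1) they hold whenever $K$ is a symmetric probability density.

It is convenient to rescale. Put $f=m/\nu$, $\langle u,w\rangle=g^{-1}\int uw$ and $\|u\|^2=\langle u,u\rangle$. Then $Y(\ell)=(g\nu)^{-1}\int\ell\,dY$ is normal with mean $\langle\ell,f\rangle$ and variance $\|\ell\|^2$. A *plug-in estimate with $k$ pilots* is $\hat m=\nu\hat f$, where

$$\hat f(x)=\psi_x(T)+Y(\ell_x(T)),\qquad T=T(x)=\big(Y(L_{x,1}),\dots,Y(L_{x,k})\big). \tag{2.1}$$

The functions $L_{x,i}\in L_2$ and the maps $\psi_x:\mathbb R^k\to\mathbb R$ and $\ell_x:\mathbb R^k\to L_2$ are deterministic and jointly measurable. Otherwise they are arbitrary, and they may depend on $\sigma$ and $\mathcal M$. Thus the pilots may select a bandwidth, a kernel or a polynomial degree, and they need not be local.

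Let $V_x$ be the span of the $L_{x,i}$ and $P_x$ the orthogonal projection onto it. We identify $T$ with a vector in $V_x$ with law $N(P_xf,\mathrm{Id})$. Formula (2.1) is well defined, because $Y(P_x\ell)$ is a function of $T$ and $\ell$, while the noise orthogonal to $V_x$ is independent of $T$.

Let $\mathcal R_k$ be the infimum of the risk over all estimates (2.1). Let $\mathcal R_k^{\rm ker}$ be the infimum over those with *fixed kernels*, that is, $L_{x,i}(t)=L_i(x-t)$. The $L_i$ may still depend on $\sigma$.

All lower bounds start from the next result.

**Proposition 1.** *Fix $x$. Let $f$ be a centred Gaussian combination of finitely many continuous functions, independent of $W$.*

*(a) Given $T=t$, the error $\hat f(x)-f(x)$ is normal with variance*

$$v_x(t)^2=\min_{\ell\in\ell_x(t)+V_x}\big\{\|\ell\|^2+E(\langle\ell,f\rangle-f(x))^2\big\}. \tag{2.2}$$

*In particular its modulus is at least $v_x(t)/2$ with conditional probability at least $1/2$.*

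*(b) Let $\Sigma$ be the covariance of $T$. Let $A,z>0$, and let $\phi$ be continuous with $\phi(x)=1$, $\|\phi\|\le2/z$ and*

$$\Gamma:=A^2\langle P_x\phi,\Sigma^{-1}P_x\phi\rangle\le2 .$$

*Let $Z$ be an independent standard normal variable. Then at least one of the following holds:*

- *under $f$, the error at $x$ has modulus at least $z/8$ with probability at least $1/4$;*
- *under $f+AZ\phi$, it has modulus at least $A/8$ with probability at least $1/8$.*

Below, $\sigma$ is small, and $c,C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $s,p,r,\mathcal M$ and $K$.

## 3 Pilot estimation with fixed kernels

We first show that the negative result of Gijbels and Mammen survives every change of the formula, of the pilot kernel and of the pilot bandwidth. It also survives the addition of finitely many further kernel pilots.

**Theorem 1.** *Suppose (A). There are $c>0$ and $\lambda_1>1$ such that for all $k\ge1$*

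$$\mathcal R_k^{\rm ker}\ge \frac ck\,\nu^r\sigma^{-c\lambda_1^{-k}}.$$

A fixed number of such pilots therefore loses a power of $\sigma$, and the minimax rate requires at least $c\log\log(1/\sigma)$ of them.

## 4 Pilot estimation with varying kernels

Put

$$\kappa=\lceil r-p\rceil,\qquad \Delta=r^2-(2s+1)p^2 .$$

Every upper bound in this section is attained by a kernel estimate $\hat m_{\hat h(x)}(x)$, with any kernel satisfying (K) and with $\hat h(x)$ a function of the pilots.

**Theorem 2.** *Suppose (A). If $k<r-p$, then $\mathcal R_k\ge c\,\nu^r\sigma^{-c}$. If $r<p\sqrt{2s+1}$, then $\mathcal R_\kappa\le C\nu^r$.*

For $\mathcal M^{\rm TV}$ and squared loss we have $\kappa=1$ and $2<\sqrt5$. So a plug-in bandwidth with one pilot attains the rate $\sigma^{8/5}$, with no logarithmic loss. The rule is as follows. Put

$$y_j(x)=\frac{\hat m_{h_{j+1}}(x)-\hat m_{h_j}(x)}{\nu\tau_j}, \tag{4.1}$$

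and let $J$ be the least integer with $h_J^{s'}\le\nu$. The pilot and the bandwidth are

$$T(x)=\sum_{j=0}^{J-1}\frac{\gamma_j\,y_j(x)}{(j+1)^2},\qquad \hat h(x)=\max\big\{h_j:\ j=J\ \text{ or }\ |T(x)|\le(j+1)^42^j\big\}.$$

The weights $\gamma_j$ may be drawn once, independently and uniformly from $[-1,1]$. The risk is then averaged over this draw. They may also be deterministic functions that oscillate quickly in $x$, which gives an estimate of the form (2.1). By Theorem 1 they cannot be deterministic constants.

From $r=p\sqrt{2s+1}$ on, masking takes over. Call a sequence $k(\sigma)$ *sufficient* if $\mathcal R_{k(\sigma)}=O(\nu^r)$.

**Theorem 3.** *Suppose (A).*

*(a) Let $r=p\sqrt{2s+1}$. Some sufficient sequence satisfies $k(\sigma)\le\log^*(1/\sigma)+O(1)$. Every sufficient sequence satisfies $k(\sigma)\ge(1-o(1))\log^*(1/\sigma)$.*

*(b) Let $r>p\sqrt{2s+1}$ and put $\lambda=2spr/\Delta$, so that $\lambda>1$. Some sufficient sequence satisfies $k(\sigma)\le\kappa\log_\lambda\log(1/\sigma)+O(1)$. Every sufficient sequence satisfies $k(\sigma)\ge\log_\lambda\log(1/\sigma)-O(1)$.*

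When $r\le p+1$, the bounds in (b) agree up to an additive constant. In that case we can also say what each additional pilot gains.

**Theorem 4.** *Suppose (A) and $p\sqrt{2s+1}<r\le p+1$. Define*

$$a_0=\frac1r,\qquad a_{n+1}=\frac{2spr\,a_n+r+p}{\Delta},\qquad b_n=\frac{p+2spr\,a_n}{r-p}-2a_n .$$

*For each $k\ge0$, with constants that may depend on $k$,*

$$c\,\nu^rg^{-1/b_k}\le\mathcal R_k\le C\,\nu^rg^{-1/b_k}\log^C(1/\sigma).$$

For squared loss, the conditions $r\le p+1$ and $r<(2s+1)p$ hold for all $1\le p<2$ and $s\ge1/p$. One pilot then suffices if $(2s+1)p^2>4$, and otherwise no bounded number does.

For $\mathcal M^{\rm BV}$ and squared loss we get $\lambda=4$ and $b_k=3\cdot4^k-1$. Up to logarithms, the best risks with $0,1,2,\dots$ pilots are

$$\sigma,\quad\sigma^{14/11},\quad\sigma^{62/47},\quad\dots,$$

and the minimax rate $\sigma^{4/3}$ takes $\log_4\log(1/\sigma)+O(1)$ pilots.

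One mechanism lies behind Theorems 3 and 4. Suppose that we aim at risk $\Lambda\nu^r$, where $\Lambda\ge1$. With $\rho=r/p$, define for $z\ge1$

$$\begin{aligned}
A(\Lambda,z)&=(\Lambda z^{2sp})^{1/(r-p)},\\
\beta^-(\Lambda,z)&=A^{-1}z^{-2s}=(\Lambda z^{2sr})^{-1/(r-p)},\\
\beta^+(\Lambda,z)&=A\Lambda^{1/p}z^{-1-\rho}=(\Lambda^rz^{-\Delta})^{1/(p(r-p))}.
\end{aligned}\tag{4.2}$$

Features of $f$ with width $gz^{-2}$ must be noticed once their height exceeds $A$. The proofs attach $k$ sensitivities to any $k$ pilots. With a sensitivity below $\beta^-$, such a feature is lost in the noise. With one above $\beta^+$, it can be masked by broader features. Hence each interval $[\beta^-,\beta^+]$ has to contain a sensitivity.

For $\Delta<0$ all these intervals contain the point $1$. For $\Delta>0$ they drift to zero as $z$ grows, and no bounded number of points meets them all.

## 5 Proofs

Put $\alpha=2sp/(r-p)-1$. By (A), $\alpha>0$, and $A(\Lambda,z)\ge z^{1+\alpha}$.

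**Proof of Proposition 1.** For fixed $\ell$, the variables $e(\ell)=Y(\ell)-f(x)$ and $T$ are jointly Gaussian. The conditional variance of $e(\ell)$ is the least variance of $e(\ell+w)$ over $w\in V_x$. This gives (2.2). The last assertion of (a) follows from $P(|Z+a|\ge1/2)\ge1/2$, valid for all $a$.

For (b), let $G=\{t:v_x(t)\le z/4\}$. If $P(T\in G)\le1/2$, the first alternative follows from (a).

Suppose instead that $P(T\in G)>1/2$. Under $f+AZ\phi$ the pilot vector is $T'=T+AZP_x\phi$. Its density is at least $(1+\Gamma)^{-1/2}$ times that of $T$, so $P(T'\in G)\ge1/4$.

For $t\in G$ let $\ell$ be the minimizer in (2.2). Then $|\langle\ell,\phi\rangle|\le1/2$, and $e(\ell)$ is independent of $(T,Z)$. Under the new signal $e(\ell)$ becomes $e(\ell)+AZ(\langle\ell,\phi\rangle-1)$. Its variance given $T'$ is at least

$$\frac{A^2}4\operatorname{Var}(Z\mid T')=\frac{A^2}{4(1+\Gamma)}\ge\frac{A^2}{16}.$$

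Part (a), applied to the new signal, gives the second alternative. □

### Upper bounds

Let $\Lambda\ge1$, let $j_-$ be the least $j\ge0$ with $\tau_j^r\ge\Lambda$, and let $J\ge j_-$. Choose numbers $\beta_1,\dots,\beta_k>0$. For each level $j_-\le j<J$ choose a set $G_j\subset\{1,\dots,k\}$ with $\kappa$ elements. Put

$$q_{ij}=\max\Big\{\frac{\tau_j}{A},\ \frac{\beta_i}{\beta^+},\ \frac{\beta^-}{\beta_i}\Big\},\qquad q_j=\prod_{i\in G_j}q_{ij}^{1/\kappa},\qquad \mu=2\rho+2+\frac{2r}{r-p},$$

where $A$ and $\beta^\pm$ are evaluated at $(\Lambda,\tau_j)$.

**Lemma 1.** *Let $B\ge1$ and suppose that $q_j\le B(j+1)^{-\mu}$ for $j_-\le j<J$. Then some kernel estimate with a bandwidth chosen from $k$ pilots has risk at most $C(B^r\Lambda\nu^r+h_J^{s'r})$.*

**Proof.** *The rule.* We begin with independent weights $\gamma_{ij}$, uniform on $[-1,1]$. All sums run over $j_-\le j<J$. With $y_j$ from (4.1), put

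$$w_{ij}=\frac{\min(1,\beta_i\tau_j^{2s+1})}{(j+1)^2},\qquad T_i=\sum_jw_{ij}\gamma_{ij}y_j,\qquad t_{ij}=(j+1)^{2\rho}\max(1,\beta_i\tau_j^\rho\Lambda^{-1/p}).$$

Let $E_j$ be the event that $|T_i(x)|>t_{ij}$ for some $i\in G_j$. Take $\hat h(x)=h_{j+1}$ for the largest $j$ such that $E_j$ occurs. If none occurs, take $\hat h(x)=h_{j_-}$.

Write $\theta_j=Ey_j$ and $\zeta_j=(\hat m_{h_j}-m_{h_j})/(\nu\tau_j)$. The variables $\zeta_j$ and $y_j-\theta_j$ are centred normal with bounded variance. By (K), $\|\theta_j\|_p\le C\tau_j^{-2s-1}$. Telescoping the bias gives

$$\nu^{-1}|\hat m_{\hat h}-m_{h_J}|\le\tau_{j_-}|\zeta_{j_-}|+\sum_j\tau_{j+1}|\zeta_{j+1}|\mathbf 1_{E_j}+\sum_j\tau_j|\theta_j|\mathbf 1_{E_j^c}. \tag{5.1}$$

The first term has $r$th moment at most $C\Lambda$. We show that the $j$th term of either sum has integrated $r$th moment at most $CB^r\Lambda(j+1)^{-2r}$.

*The first sum.* Given the weights, $T_i$ is normal with bounded variance. Its mean has modulus at most $\beta_iF(x)$, where

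$$F=\sum_j(j+1)^{-2}\tau_j^{2s+1}|\theta_j|,\qquad\|F\|_p\le C .$$

The set where $F>\frac12(j+1)^{2\rho}\tau_j^\rho\Lambda^{-1/p}$ has measure at most $C\Lambda(j+1)^{-2r}\tau_j^{-r}$. Outside this set, $P(E_j)\le Ce^{-c(j+1)^2}$. The Cauchy–Schwarz inequality now gives the claim.

*The second sum.* Since $\rho<2s+1$,

$$t_{ij}/w_{ij}=(j+1)^{2\rho+2}q_{ij}A/\tau_j\ge1 .$$

Condition on $Y$ and on all weights of levels other than $j$. The $T_i$ are then independent and uniform on intervals of length $2w_{ij}|y_j|$. As $(r-p)/\kappa\le1$, the conditional probability of $E_j^c$ is at most

$$\prod_{i\in G_j}\min\Big(1,\frac{t_{ij}}{w_{ij}|y_j|}\Big)\le\Big(\frac{(j+1)^{2\rho+2}q_jA}{\tau_j|y_j|}\Big)^{r-p}.$$

Also $P(|y_j|\le|\theta_j|/2)\le C|\theta_j|^{-(r-p)}$. Hence

$$\int\tau_j^r|\theta_j|^rP(E_j^c)\,dx\le C\tau_j^p\|\theta_j\|_p^p\big((j+1)^{2\rho+2}q_jA\big)^{r-p}\le CB^{r-p}\Lambda(j+1)^{-2r}.$$

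Minkowski's inequality in (5.1) yields $E\|\hat m_{\hat h}-m_{h_J}\|_r^r\le CB^r\Lambda\nu^r$.

*Removing the randomness.* Fix $\sigma$. Let $\Phi(m,x,\gamma)$ be the value of $E|\hat m_{\hat h(x)}(x)-m_{h_J}(x)|^r$ for fixed weights $\gamma$. Moving $x$ amounts to translating $m$. By (A), translation is continuous in $L_2$, uniformly over $\mathcal M$. A small translation therefore changes $m_{h_J}(x)$ little, and changes the law of $Y$ little in total variation. The error is dominated by $\max_{j\le J}|\hat m_{h_j}(x)-m_{h_J}(x)|$, whose moment of order $2r$ is uniformly bounded. Thus $\Phi$ is continuous in $x$, uniformly in all three arguments.

Let $\gamma^0$ map Lebesgue measure on $[0,1)$ to the joint law of the weights, for instance by distributing binary digits. Put $\gamma(x)=\gamma^0(Nx\bmod1)$. As $N\to\infty$,

$$\int\Phi(m,x,\gamma(x))\,dx\to\int E_\gamma\Phi(m,x,\gamma)\,dx$$

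uniformly in $m$. Take $N$ large, and use (K) to bound $m_{h_J}-m$. □

**Proof of the upper bounds in Theorems 2 and 3.** Take $\Lambda=1$ and the least $J$ with $h_J^{s'}\le\nu$. Then $J=O(\log(1/\sigma))$. We need the hypothesis of Lemma 1 with bounded $B$. Note that $\tau_j/A=\tau_j^{-\alpha}$ and $\beta^-=\tau_j^{-\chi}$, where $\chi=2sr/(r-p)$.

If $\Delta<0$, take $\kappa$ pilots with $\beta_i=1$. All three entries of $q_{ij}$ decrease geometrically in $j$. This proves the upper bound in Theorem 2.

If $\Delta\ge0$, divide the levels into blocks $[j_n,j_{n+1})$, where $j_0=0$ and $j_1$ is a large constant. The first block is served by $\kappa$ pilots with $\beta_i=1$.

Let $\Delta>0$. Then $\beta^+=\tau_j^{-\chi/\lambda}$. For $n\ge1$ put

$$j_{n+1}=\lfloor\lambda j_n-C_0\log j_n\rfloor,$$

and serve block $n$ by $\kappa$ new pilots with $\beta_i=(j_n+1)^\mu\tau_{j_n}^{-\chi}$. On this block $\beta^-/\beta_i\le C(j+1)^{-\mu}$. For large $C_0$ the same bound holds for $\beta_i/\beta^+$. Since $j_n\le j_1\lambda^{n-1}$,

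$$\lambda^{-n}j_{n+1}\ge j_1-\sum_{i\ge1}\lambda^{-i}\big(C_0\log(j_1\lambda^i)+1\big)\ge j_1/2$$

when $j_1$ is large. So $\log_\lambda J+O(1)$ blocks suffice.

Let $\Delta=0$. Then $\beta^+=1$, so a pilot with $\beta_i=1$ has $q_{ij}\le1$ at every level. Serve block $n$ by $\kappa-1$ of the initial pilots and one new pilot with $\beta_i=\tau_{j_n}^{-\chi/2}$. Then $q_j\le e^{-cj_n}$ on this block. We may therefore take $j_{n+1}=\lfloor e^{cj_n/\mu}\rfloor$. For large $j_1$, the numbers $x_n=cj_n/(2\mu)$ satisfy $x_{n+1}\ge e^{x_n}$. So $\log^*J+O(1)$ blocks suffice. □

**Proof of the upper bound in Theorem 4.** By (4.2), the definitions of $a_n$ and $b_n$ say that

$$\beta^-(\Lambda,\Lambda^{a_{n-1}})=\beta^+(\Lambda,\Lambda^{a_n}),\qquad \frac{A(\Lambda,z)^r}{\Lambda z^2}=\Lambda^{b_n}\quad\text{for }z=\Lambda^{a_n}. \tag{5.2}$$

Both sequences are positive and increasing, because $\lambda>1$ and $spr>r-p$.

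Take $\Lambda=g^{-1/b_k}$ and the least $J$ with $\tau_J\ge\Lambda^{a_k}$. Let $\beta_n$ be the common value in the first identity of (5.2). Put $G_j=\{n\}$ when $\Lambda^{a_{n-1}}\le\tau_j<\Lambda^{a_n}$. As $\beta^\pm$ decrease in $z$, we have $q_j\le1$. Lemma 1 applies with $B=(J+1)^\mu$.

Finally let $z=\Lambda^{a_k}$. By (5.2), $h_J\le gz^{-2}=\Lambda A(\Lambda,z)^{-r}$. Therefore

$$h_J^{s'r}\le C\nu^rz^{-2sr}(gz^{-2})^{1-\rho}=C\Lambda\nu^r .\qquad\square$$

### Lower bounds

Fix an estimate (2.1) with finite risk, and write this risk as $R\nu^r$.

A *cell of scale $\tau_j$* is a dyadic arc of length $h_j=g\tau_j^{-2}$. By translating and dilating one smooth function, we attach to each cell $I$ a bump $0\le\phi_I\le1$ that equals $1$ on $I$ and vanishes outside the tripled arc. If $I$ has scale $z$, then $\|\phi_I\|\le2/z$. We write $\phi_{z,x}$ for the bump of the cell of scale $z$ that contains $x$.

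The *cost* of a finite sum $f=\sum\omega_I\phi_I$ is

$$\mathcal C(f)=\sum_j\tau_j^{2s}\Big(h_j\sum_{|I|=h_j}|\omega_I|^p\Big)^{1/p}.$$

The $n$th derivative of the level $j$ part of $f$ has $L_p$ norm at most $C_nh_j^{-n}(h_j\sum|\omega_I|^p)^{1/p}$. By interpolation, $\|\nu f\|_{B^s_{p,1}}\le C\,\mathcal C(f)$. So there is $c_0>0$ such that $\mathcal C(f)\le c_0$ implies $\nu f\in\mathcal M$.

The first lemma treats masking.

**Lemma 2.** *Let $z_0<\dots<z_k$ be scales, and let $\Lambda_n\ge1$ and $\delta_n>0$ for $0\le n\le k$. Suppose that*

*(a) $g\le\Lambda_nz_n^{-r}\le1$ and $gz_n^{-2}\le\Lambda_nA(\Lambda_n,z_n)^{-r}$ for all $n$;*

*(b) the intervals $\mathcal J_n=\big(2^{-n}\beta^-(\Lambda_n,z_n),\ \delta_n\beta^+(\Lambda_n,z_n)\big]$ are pairwise disjoint;*

*(c) the set $X=\{x:\|P_x\phi_{z_n,x}\|\le\delta_n/z_n\text{ for all }n\}$ has measure at least $1/2$.*

*Then $R\ge c/\sum_n\Lambda_n^{-1}$, where $c$ does not depend on $k$.*

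**Proof.** Put $v_i=P_x\phi_{z_i,x}$ and consider on $V_x$ the operator

$$S(x)=\sum_{i=0}^k4^{-i}z_i^{-4s}\,v_i\otimes v_i .$$

The eigenvalues of $S(x)^{1/2}$ are the sensitivities mentioned in Section 4. There are at most $k$ of them. By (b), $X$ is covered by the sets

$$X_n=\{x\in X:\ S(x)^{1/2}\text{ has no eigenvalue in }\mathcal J_n\}.$$

It is enough to prove $R\ge c\Lambda_n|X_n|$ for each $n$, because $\sum_n|X_n|\ge1/2$. Fix $n$. Write $z,\Lambda,\delta,v$ for $z_n,\Lambda_n,\delta_n,v_n$, and evaluate $A$ and $\beta^\pm$ at $(\Lambda,z)$.

*The prior.* Let $\eta$ be the power of two in $[\Lambda z^{-r},2\Lambda z^{-r})$. Then $g\le\eta\le1$. Choose a dyadic arc $H$ of length $\eta$ with $|H\cap X_n|\ge\eta|X_n|$. Let $\mathcal H_i$ be the set of cells of scale $z_i$ in $H$. Put

$$M=z^\rho\Lambda^{-1/p},\qquad \pi=\tfrac12(z/A)^r\le\tfrac12,$$

and define

$$f=c_1M\sum_{i=0}^k2^{-i}z_i^{-2s}\sum_{I\in\mathcal H_i}Z_I\phi_I+c_1A\sum_{I\in\mathcal H_n}\varepsilon_IZ'_I\phi_I .$$

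Here the $Z_I,Z_I'$ are standard normal, the $\varepsilon_I$ are Bernoulli with mean $\pi$, and all are independent.

Given the value of any one $\varepsilon_I$, Jensen's inequality bounds the expected cost by

$$Cc_1\big\{M\eta^{1/p}+Az^{2s}(\eta\pi+gz^{-2})^{1/p}\big\}\le Cc_1 .$$

We used (a) and the identity $Az^{2s}(\Lambda A^{-r})^{1/p}=1$. Fix $c_1\le1$ so small that

$$P(\mathcal C(f)>c_0\mid\varepsilon_I)\le1/32 . \tag{5.3}$$

*One more bump is not noticed.* Let $x\in H\cap X_n$, and let $I\in\mathcal H_n$ contain $x$. Set $\varepsilon_I=0$ and condition on the other indicators. Then $f$ is Gaussian, and the covariance of $T$ satisfies

$$\Sigma\ge\mathrm{Id}+c_1^2M^2S(x)\ge c_1^2\big(\mathrm{Id}+M^2S(x)\big).$$

Split $v=v'+v''$, where $v'$ is the component in the eigenspaces of $S(x)^{1/2}$ with eigenvalues at most $2^{-n}\beta^-$. Since $x\in X_n$, all other eigenvalues exceed $\delta\beta^+$. From

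$$4^{-n}z^{-4s}\|v'\|^4\le\langle v',S(x)v'\rangle\le4^{-n}(\beta^-)^2\|v'\|^2$$

we get $\|v'\|\le1/A$. Also $\|v''\|\le\delta/z$ and $M\beta^+=A/z$. Consequently

$$(c_1A)^2\langle v,\Sigma^{-1}v\rangle\le A^2\|v'\|^2+\frac{A^2\|v''\|^2}{(M\delta\beta^+)^2}\le2 .$$

*Conclusion.* Proposition 1(b) applies, with amplitude $c_1A$, for every configuration of the other indicators. One of its two alternatives holds on a set of configurations of probability at least $1/2$. Together with (5.3) this gives

$$E\big[|\hat f(x)-f(x)|^r\,\mathbf 1\{\mathcal C(f)\le c_0\}\big]\ge\frac1{32}\min\Big\{(1-\pi)\Big(\frac z8\Big)^r,\ \pi\Big(\frac{c_1A}8\Big)^r\Big\}\ge cz^r .$$

Integration over $H\cap X_n$ yields $R\ge cz^r\eta|X_n|\ge c\Lambda|X_n|$. □

In the applications below, the left endpoints of the $\mathcal J_n$ decrease. Condition (b) then follows from

$$\delta_{n+1}\beta^+(\Lambda_{n+1},z_{n+1})\le2^{-n}\beta^-(\Lambda_n,z_n). \tag{5.4}$$

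Condition (c) is automatic if all $\delta_n=2$.

**Proof of the lower bound in Theorem 4.** Constants may depend on $k$ here. Take $\Lambda_n=\Lambda$ and $\delta_n=2$. By (5.2) we can choose successively scales $z_n\asymp\Lambda^{a_n}$ such that $z_0^r\ge\Lambda$ and (5.4) holds. Again by (5.2), the last inequality in (a) holds for $\Lambda=cg^{-1/b_k}$ with $c$ small.

It remains to check $\Lambda z_n^{-r}\ge g$. Put $t=r-p\in(0,1]$. Since $sp\ge1$ and $r\ge1+t$,

$$r\alpha\ge(1+t)(2-t)/t\ge2 .$$

The last inequality in (a) therefore gives $\Lambda z_n^{-r}\ge gz_n^{-2}(A/z_n)^r\ge g$. Lemma 2 shows $R\ge c\Lambda$. □

**Proof of the lower bounds in Theorem 3.** Suppose $R\le R_0$ for a constant $R_0$. Take $\Lambda_n=2^n\Lambda$, with a constant $\Lambda$ so large that the conclusion of Lemma 2 is false. Constants may now depend on $R_0$.

We shall choose scales with $z_0\ge\Lambda$ and $z_{n+1}\ge2z_n$ for which (b) and (c) hold. Then $\Lambda_n\le z_n$, so (a) would hold if $z_k^C\le1/g$ for a suitable $C$. It follows that

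$$z_k\ge g^{-c}. \tag{5.5}$$

*The case $\Delta>0$.* Take $\delta_n=2$ and a constant $z_0$. Let $z_{n+1}$ be the least scale that is at least $2z_n$ and satisfies (5.4). Then

$$\log z_{n+1}\le\lambda\log z_n+C(n+1),$$

so $\log z_k\le C\lambda^k$. With (5.5) this proves part (b) of the theorem.

*The case $\Delta=0$.* Now $\beta^+$ does not depend on $z$, and we need small $\delta_n$. The Gram matrix of the functions $\tau_j\phi_{\tau_j,x}$, $j\ge0$, has entries between $0$ and $3\cdot2^{-|i-j|/2}$. Its operator norm is therefore bounded. Summing over an orthonormal basis of $V_x$ gives

$$\sum_{j\ge0}\tau_j^2\|P_x\phi_{\tau_j,x}\|^2\le Ck\qquad\text{for every }x. \tag{5.6}$$

Take $\delta_0=2$, and let $z_0$ be the least scale above $k+\Lambda+C_0$, where $C_0$ is large. Given $z_n$, define $\delta_{n+1}$ by equality in (5.4).

Integrate (5.6) over $x$ and apply Markov's inequality. Among the $\lceil C(k+1)2^n\delta_{n+1}^{-2}\rceil$ scales following $2z_n$, there is then a scale $z_{n+1}$ with

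$$\big|\{x:z_{n+1}\|P_x\phi_{z_{n+1},x}\|>\delta_{n+1}\}\big|\le2^{-n-2}.$$

Thus (b) and (c) hold.

As $k$, $2^n$ and $\Lambda_n$ are at most $z_n$, we have $z_{n+1}\le\exp(z_n^C)$. For large $C_0$, the numbers $x_n=z_n^{2C}$ satisfy $x_{n+1}\le e^{x_n}$. With (5.5) this gives

$$\log^*(1/\sigma)\le k+\log^*(k+1)+O(1),$$

which proves part (a) of the theorem. □

We turn to obstacles (i) and (ii). Since $R\ge c$ by the minimax lower bound, we may replace $R$ by $\max(R,1)$.

Let $d\ge1$ be an integer and $C_1$ a large constant. Put $z_0=1$. For $0\le n\le d$ let

$$A_n=A(C_1d^{\,r+p+1}R,\ z_n),$$

and let $z_{n+1}$ be the least scale that is at least $2A_n$. Write $z=z_{d+1}$. Then

$$z\ge2^{d+1},\qquad R\le z^C,\qquad\log z\le C(1+\alpha)^d\log(2dR). \tag{5.7}$$

Finally put $D=\frac12c_0g^{-1/p}z^{-2s-1}$.

**Lemma 3.** *Let the circle be partitioned into $\mathcal N$ measurable sets $Q$, each contained in a cell of scale $z$. For $1\le i\le d+1$ let $\phi_i$ be the bump of the cell of scale $z_i$ that contains $Q$. Suppose that for each $Q$ there is $u_Q=\sum_i\omega_i\phi_i$ with*

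$$\max_i|\omega_i|=1,\qquad D\|P_xu_Q\|\le1\quad(x\in Q).$$

*Then $z^C\ge\min(1/g,\ D^r/\mathcal N)$, where $C$ depends on neither $d$ nor $k$.*

**Proof.** We may assume $z^C<1/g$ for a large $C$. In particular $D\ge8z$.

Each $\omega_i$ is a difference of two tail sums. So for every $Q$ there is $n\in\{0,\dots,d\}$ with

$$\Big|\sum_{i>n}\omega_i\Big|\ge1/2 . \tag{5.8}$$

Fix an $n$ for which the union $X$ of the sets $Q$ satisfying (5.8) has measure at least $1/(d+1)$.

*Step 1: a signal that makes the rule resolve the first $n$ scales and no others.* Let $\eta$ be the largest power of two not exceeding $(c_1/(dA_nz_n^{2s}))^p$, where $c_1$ is a small constant. Then $\eta\ge z^{-C}\ge g$. Choose a dyadic arc $H$ of length $\eta$ with $|H\cap X|\ge\eta/(d+1)$.

Let $f=A_n\sum Z_I\phi_I$, where $I$ runs over the cells in $H$ of scales $z_1,\dots,z_n$ and the $Z_I$ are independent standard normal. For $n=0$ this means $f=0$. The expected cost is at most $Cc_1$, so we can arrange that $P(\mathcal C(f)>c_0/2)\le1/8$.

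Put $\epsilon=1/(4(d+1))$ and $G_x=\{t:v_x(t)\le\epsilon A_n\}$, with $v_x$ from (2.2). Draw $x$ uniformly from $H\cap X$. If $P(T\in G_x)\le1/2$, then Proposition 1(a) gives

$$R\ge\frac18\Big(\frac{\epsilon A_n}2\Big)^r\frac{\eta}{d+1}\ge c\,d^{-(r+p+1)}A_n^{r-p}z_n^{-2sp}=cC_1R .$$

This is false for large $C_1$. Hence there is a deterministic $f_0$ with $\mathcal C(f_0)\le c_0/2$ and

$$\int_{H\cap X}P_{f_0}(T(x)\in G_x)\,dx\ge\tfrac38|H\cap X| . \tag{5.9}$$

Let $x\in Q\cap H$, where $Q\subset X$, and let $t\in G_x$. The minimizer $\ell$ in (2.2) satisfies $\|\ell\|\le\epsilon A_n$ and

$$|\langle\ell,\phi_i\rangle-1|\le\epsilon\quad(i\le n),\qquad|\langle\ell,\phi_i\rangle|\le\frac{2\epsilon A_n}{z_{n+1}}\le\epsilon\quad(i>n).$$

By (5.8), $|\langle\ell,u_Q\rangle-u_Q(x)|\ge1/4$. For $\ell^\perp=\ell-P_x\ell$ it follows that

$$|\langle\ell^\perp,Du_Q\rangle-Du_Q(x)|\ge D/4-\|\ell\|\ge D/8 . \tag{5.10}$$

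*Step 2: adding the hidden feature.* We have $\mathcal C(Du_Q)\le D(d+1)z^{2s}g^{1/p}\le c_0/2$. So $f_Q=f_0+Du_Q$ has cost at most $c_0$.

Given $T=t\in G_x$, the mean errors at $x$ under $f_0$ and $f_Q$ differ in modulus by the left side of (5.10). Let $p_0$ and $p_Q$ be the two densities of $T$. The sum of the two risks at $x$ is then at least

$$(D/16)^r\int_{G_x}\min(p_0,p_Q).$$

The two means of $T$ are at distance at most one, so $\int p_0^2/p_Q\le e$. By the Cauchy–Schwarz inequality,

$$\int_{G_x}\min(p_0,p_Q)\ge\frac{P_{f_0}(T\in G_x)^2}{1+e}.$$

Integrate over $Q\cap H$, sum over $Q\subset X$, and use (5.9) with Jensen's inequality. The result is

$$2\mathcal NR\ge cD^r\eta/(d+1).$$

As $R$, $1/\eta$ and $d+1$ are at most $z^C$, the lemma follows. □

We use the lemma in the following form. If the partition can be chosen with $\mathcal N\le z^CD^t/g$ for a fixed $t<r-p$, then

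$$z\ge g^{-c}. \tag{5.11}$$

Indeed, $D^r/\mathcal N\ge z^{-C}g^{1-(r-t)/p}$, and the exponent of $g$ is negative. If $D<1$, then (5.11) holds by the definition of $D$, so below we assume $D\ge1$.

**Proof of Theorem 1.** Fix an integer $N$ with $1/N<r-p$, and take $d=Nk$. Partition the circle into dyadic arcs $Q$ of a common length $\delta\le gz^{-2}$, and pick $x_Q\in Q$. The conditions

$$P_{x_Q}u_Q^{(i)}=0\qquad(0\le i<N)$$

are at most $d$ linear equations for $d+1$ coefficients. They have a solution with $\max|\omega_i|=1$.

For fixed kernels, $V_x$ is a translate of $V_{x_Q}$. Taylor's formula in $L_2$ gives, for $x\in Q$,

$$\|P_xu_Q\|=\|P_{x_Q}u_Q(\cdot+x-x_Q)\|\le\delta^N\|u_Q^{(N)}\|\le Cz\,(\delta z^2/g)^N .$$

This is at most $1/D$ for a suitable $\delta\asymp gz^{-2}(zD)^{-1/N}$. Then $\mathcal N\le z^CD^{1/N}/g$, so (5.11) holds. By (5.7),

$$\log(2NkR)\ge c\,(1+\alpha)^{-Nk}\log(1/\sigma).$$

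This is the assertion, with $\lambda_1=(1+\alpha)^N$. □

**Proof of the lower bound in Theorem 2.** The case $k=0$ follows from Theorem 1, since $\mathcal R_0\ge\mathcal R_1^{\rm ker}$. Let $1\le k<r-p$ and take $d=k$.

For each $x$ there is a point $\omega(x)$ on the boundary of the cube $[-1,1]^{k+1}$ with $P_x\sum_i\omega_i(x)\phi_{z_i,x}=0$. This boundary has a net with at most $CD^k$ points and mesh $1/(2(k+1)D)$ in the maximum norm. So for each $x$ some net point $\omega$ satisfies

$$D\Big\|P_x\sum_i\omega_i\phi_{z_i,x}\Big\|\le1 .$$

Partition the circle according to the cell of scale $z$ and the first such net point. Then $\mathcal N\le CD^kz^2/g$, and (5.11) holds. By (5.7), $z\le(2R)^C$. Hence $R\ge c\sigma^{-c}$. □

## References

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, **58**, 137–147.

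Brockmann, M., Gasser, T. and Herrmann, E. (1993). Locally adaptive bandwidth choice for kernel regression estimators. *J. Amer. Statist. Assoc.*, **88**, 1302–1309.

Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B*, **57**, 301–369.

Gijbels, I. and Mammen, E. (1998). Local adaptivity of kernel estimates with plug-in local bandwidth selectors. *Scand. J. Statist.*, **25**, 503–520.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, **6**, 135–170.

Hall, P. (1993). On plug-in rules for local smoothing of density estimators. *Ann. Statist.*, **21**, 694–710.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.

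Lu, Z. and Hazan, E. (2022). On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.*, **25**, 387–413.

Müller, H.-G. and Stadtmüller, U. (1987). Variable bandwidth kernel estimators of regression curves. *Ann. Statist.*, **15**, 182–201.

Nemirovski, A.S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, **23**, 1–11.
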